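# Combinatorial Causal Bandits with Limited Graph Discovery: A Tight Trade-off between Experiments and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial causal bandits (CCB) on binary generalized linear models (BGLMs) admit regret $\mathrm{poly}(n)\cdot\tilde O(\sqrt T)$ when the causal graph on the $n$ variables is known. For an unknown graph, Feng, Xiong and Chen first run a long phase of atomic interventions on every variable. We determine how much of this phase is needed. Suppose that $m$ variables can be intervened on only in $N\le\sqrt T$ experiments. We prove that the minimax regret is

$$\min\Big\{\frac{T}{N+1},\ \sqrt{2^mT}\Big\}$$

up to a factor polynomial in $n$ and $\ln T$. Hence $\mathrm{poly}(n)\sqrt T$ regret requires about $\sqrt T$ experiments. With no experiments, a BGLM can be as hard as an unrestricted causal model on $m$ variables. The lower bound holds when the essential graph is known, all regularity constants are absolute, and the links are arbitrarily close in $C^2$ to the logistic link. Its main ingredient is an exact representation of a Curie–Weiss model as a BGLM in every causal order, using one link.

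## 1 Introduction

In a multi-armed bandit, an agent repeatedly picks an action and tries to earn nearly as much as the best fixed action. In a causal bandit (Lattimore et al., 2016), the actions are interventions on a causal graph, and the agent sees all variables after each action. When an action can set many variables, the number of actions is exponential and a parametric model is needed. Feng and Chen (2023) introduced BGLMs for this purpose. With a known graph, they obtained $\tilde O(\sqrt T)$ regret with polynomial dependence on the graph size.

Feng, Xiong and Chen (2023), cited below as FXC, removed the knowledge of the graph. They assume that every atomic intervention is available, and they estimate the ancestor relation in an initialization phase. For BGLMs this phase lasts $\Theta(n\sqrt T)$ rounds, and it gives $\tilde O(\sqrt T)$ regret under a lower bound on the edge weights. For linear models without that bound it lasts $\tilde\Theta(nT^{2/3})$ rounds. They also suggest using the feedback of later rounds to learn the structure.

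Atomic interventions may be scarce or impossible. A clinic can choose any combination of drugs, but it can rarely set a single physiological marker. It is also not evident that these interventions are needed. A BGLM has only $O(n^2)$ parameters whatever its graph is, and the goal is a good action rather than the graph. One might hope that any edge direction that affects the reward is revealed by ordinary play. We show that this fails, and we quantify the failure.

Our contributions are the following.

(a) We prove a regret lower bound of order $\min\{T/(N+1),\sqrt{2^mT}\}/\mathrm{poly}(m)$ when $m$ variables can be touched only in $N$ experiments (Theorem 1). With the graph known, the same instances admit $\mathrm{poly}(m)\cdot\tilde O(\sqrt T)$ regret and need no experiment.

(b) We give one fixed pair of links for which, without experiments, the regret stays linear for $2^m$ rounds despite an inverse polynomial weight gap (Corollary 1).

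(c) We give an algorithm that matches (a) up to polynomial factors, for every admissible action set and with no weight gap (Theorem 2). Thus both the base $2$ and the rate $T/N$ are exact.

(d) With weight gap $g$, we show that the number of experiments needed for $\mathrm{poly}(n)\cdot\tilde O(\sqrt T)$ regret is $\min\{g^{-2},\sqrt T\}$, up to polynomial factors (Corollary 2).

## 2 Related Works

### 2.1 Causal Bandits

FXC prove an $\Omega(\sqrt{2^nT})$ lower bound for general binary models, which is their reason for turning to BGLMs. That bound hides a needle in an arbitrary reward table on a fixed graph. The exponential lower bounds of Malek et al. (2023) and Shahverdikondori et al. (2025) also use unrestricted reward tables. Lu et al. (2021) prove lower bounds for unknown graphs that are polynomial in the graph size. For parametric models, the lower bounds of Varici et al. (2022), Yan et al. (2024) and Yan and Tajer (2024) compare instances that share one graph. We know of no published exponential separation between known and unknown graphs for BGLMs.

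The closest earlier idea is the pure exploration lower bound in the appendix of FXC. It reverses one edge at a variable that cannot be intervened on, keeps the observational distribution fixed, and gains a factor $n$ in a general binary model. We use the same principle. Here, however, exponentially many orientations must agree under exponentially many actions while remaining BGLMs with the same links.

Non-manipulable variables were introduced to causal bandits by Lee and Bareinboim (2019), and Elahi et al. (2026) give Bayesian regret bounds for them. Both works assume a known graph.

### 2.2 Causal Orders and Likelihood Methods

A positive binary distribution factorizes in every order, but the conditionals generally contain interactions of all degrees (Deng and Aragam, 2025). Logistic conditionals need not remain logistic after reordering, and Janzing et al. (2009) use this to infer causal directions. Our construction shows that an arbitrarily small change of the link can make all orders indistinguishable.

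Our algorithm uses the ancestor test of FXC and optimistic maximum likelihood (Liu et al., 2023). The analysis uses the Hellinger bound of Zhang (2006), the elliptical potential (Abbasi-Yadkori et al., 2011), and features unknown to the agent, as in Du et al. (2021). Replacing $m!$ orders by $2^m$ predecessor sets is familiar from exact structure learning (Koivisto and Sood, 2004). The last step of our lower bound is the change of measure of Auer et al. (2002).

## 3 Model

**Causal Models.** The binary variables are $\mathbf X=\{X_1,\dots,X_n\}$ and the reward $Y=X_{n+1}$. They form a directed acyclic graph in which $X_1\equiv1$ and $Y$ has no children. In a BGLM, for $2\le i\le n+1$,

$$P(X_i=1\mid\text{parents})=f_i(\boldsymbol\theta_i\cdot\mathbf x),\qquad \boldsymbol\theta_i=(\theta_{ji})_{j\le n}\in[0,1]^n .$$

The edges are the pairs with $\theta_{ji}>0$, and the *weight gap* is the smallest positive weight. The links $f_i$ are known and twice differentiable. The true weights $\boldsymbol\theta^*$ and their graph are unknown. We omit the independent zero-mean noise that FXC add to each probability, since it does not change the law of the observations.

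**Assumption 1.** On $[0,\|\boldsymbol\theta_i\|_1]$ we have $0<\kappa\le f_i'\le L$ and $|f_i''|\le L$.

**Assumption 2.** We have $f_i(\boldsymbol\theta_i\cdot\mathbf x)\in[\zeta,1-\zeta]$ for all binary $\mathbf x$ with $x_1=1$, where $\zeta>0$.

Assumption 1 corresponds to the first two assumptions of FXC. Their third assumption keeps each ancestor of a variable random when the other ancestors are given. It implies Assumption 2 for every variable that has a child, while we require it for sinks too. Our hard instances satisfy both their assumptions and ours.

**CCB with Limited Experiments.** A set $\mathbf W\subseteq\mathbf X\setminus\{X_1\}$ of $m$ variables is *protected*. The action set $\mathcal A$ is any set of interventions on $\mathbf X\setminus(\mathbf W\cup\{X_1\})$ that contains $do()$ and all atomic interventions on these variables. In each of $T\ge3$ rounds, the agent plays $a_t\in\mathcal A$ and observes all variables. Its regret is

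$$R(T)=T\max_{a\in\mathcal A}\mathbb E[Y\mid a]-\mathbb E\sum_{t=1}^T\mathbb E[Y\mid a_t].$$

Between rounds, the agent may adaptively perform up to $N$ *experiments* in total. An experiment draws one sample under any intervention on $\mathbf X\setminus\{X_1\}$, and it incurs no regret. The setting of FXC is $m=0$, and non-manipulable variables correspond to $N=0$.

## 4 Lower Bound on BGLMs with Limited Experiments

Fix a smooth function $\sigma$ that equals the logistic function $(1+\tanh(t-1))/2$ on $[0,2]$ and satisfies $1/5\le\sigma'\le1/2$ and $|\sigma''|\le1/2$ on $\mathbb R$. Our instances evaluate links only on $[0,2]$.

Let $\|\Psi\|_{C^2}$ be the largest of the sup norms of $\Psi,\Psi',\Psi''$. A link is *$\eta$-logistic* if it equals $\sigma(t+\Psi(t))$ with $\|\Psi\|_{C^2}\le\eta$. For $\eta\le1/2$, such a link satisfies Assumption 1 on all of $\mathbb R$ with $\kappa=1/10$ and $L=2$.

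**Theorem 1 (Lower Bound).** There is an absolute constant $c>0$ such that the following holds for all $m\ge7$, $N\ge0$, $T\ge3$ and $\eta\in(0,1/2]$. There are $\eta$-logistic links, an action set, and a family of BGLMs with $n=2m+3$ and $m$ protected variables, such that every algorithm has

$$R(T)\ \ge\ c\,\min\left\{\frac{\eta^3\,T}{m^{22}(N+1)},\ \sqrt{\frac{2^mT}{m}}\right\}$$

on some member of the family. All members have the same essential graph and have weight gap at least $c\eta m^{-10}(N+1)^{-1/2}$. They satisfy Assumption 2 with $\zeta=1/10$, and Assumption 3 of FXC with $\zeta=1/163$.

We have not optimized the powers of $m$. Taking $m=\lceil\log_2T\rceil$ and $\eta=1/2$ gives

$$(N+1)\,R(T)\ \ge\ T/\mathrm{polylog}(T)$$

on a graph with $O(\log T)$ nodes. When $N=0$, the links can be chosen once for all sizes and horizons.

**Corollary 1 (Fixed Links).** For every $\eta\in(0,1/2]$ there are two $\eta$-logistic links with the following property. For all $m\ge7$ and $T\le2^m$, every algorithm without experiments has $R(T)\ge c\eta^3T/m^{25}$ on some BGLM that has $n=2m+3$, has weight gap at least $c\eta m^{-11}$, and uses only $\sigma$ and these two links.

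The main idea is to hide the best action in the causal order. We first construct a distribution of $\mathbf W$ that is a BGLM in every order, for every value of $m$ input variables. In each order, the argument of a node's link encodes the sum of the inputs belonging to the node's *successors*. A small change to one link then rewards exactly the action that switches on those inputs. The proofs for this section are in Appendix A.

### 4.1 A Distribution That Is a BGLM in Every Order

Let

$$\mu=\frac1{4m},\qquad b=\operatorname{artanh}\mu,\qquad \nu=1-\mu^2,\qquad K=\lfloor m/2\rfloor,\qquad 0<\epsilon\le c_0m^{-10},$$

where $c_0$ is a small absolute constant. In this section and in Appendix A, $O(\cdot)$ hides only absolute constants.

The protected variables are $W_1,\dots,W_m$ and the inputs are $Z_1,\dots,Z_m$. Put $s_j=2W_j-1$ and $z_j=2Z_j-1$. We use the Curie–Weiss law

$$Q(\mathbf s\mid\mathbf z)\ \propto\ \exp\Big(b\sum_jz_js_j+\epsilon\Big(\tfrac12+\sum_jz_j\Big)\sum_js_j+\epsilon\sum_{j<l}s_js_l\Big).$$

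Fix an order of $[m]$ and an index $i$ with predecessor set $A$ and successor set $B$. Define

$$h=\tfrac12+\sum_{j\le m}z_j+\sum_{j\in A}s_j,\qquad d=\sum_{j\in B}z_j,\qquad r=|B|.\tag{1}$$

A triple $(h,d,r)$ that arises in this way is *admissible*. It satisfies $h\in\mathbb Z+\frac12$, $|h|\le2m$ and $|d|\le r<m$.

Let $(\xi_j)_{j\in B}$ be independent signs with means $\mu z_j$, and set

$$\Gamma_h=h\sum_{j\in B}\xi_j+\sum_{j,l\in B,\ j<l}\xi_j\xi_l,\qquad \lambda(h,d,r)=\epsilon h+\frac12\ln\frac{\mathbb E\,e^{\epsilon\Gamma_{h+1}}}{\mathbb E\,e^{\epsilon\Gamma_{h-1}}}.$$

Summing $Q$ over $\mathbf s_B$ shows that half the conditional log-odds of $s_i$ is $bz_i+\lambda$. The next lemma gives $\lambda=O(\epsilon m)$, so

$$Q(s_i=1\mid\mathbf s_A,\mathbf z)=\sigma\big(1+bz_i+\lambda(h,d,r)\big).\tag{2}$$

**Lemma 1 (Expansion).** There are numbers $\alpha_r=\epsilon+O(\epsilon^2m)$ and $\gamma_r=\epsilon\mu+O(\epsilon^2m)$, and functions $u,v,w$ of $(h,d)$ of size $O(m^3)$, with the following property. Put $\tau(h,d,r)=\alpha_rh+\gamma_rd$ and $y=h+\mu d$. For every admissible triple,

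$$\tau=\epsilon y+\epsilon^2\nu(ry-\mu d)+O(\epsilon^3m^3),\tag{3}$$

$$\lambda-\tau=\epsilon^3u+\epsilon^4(v+rw)+O(\epsilon^5m^{10}).\tag{4}$$

For a fixed order, $\tau$ is affine in $(\mathbf z,\mathbf s_A)$. So $Q$ is a logistic model in every order up to an error of order $\epsilon^3$. We absorb this error into the link.

Some values of $\tau$ are only about $\epsilon^2$ apart. Correcting each value separately would therefore create a second derivative of order $1/\epsilon$. However, (3) and (4) show that within each cluster of nearby values the error is almost affine in $\tau$. This allows a correction with small curvature.

**Lemma 2 (Interpolation).** All values of $\tau$ lie in $I=[-3m\epsilon,3m\epsilon]$. There are smooth functions $\psi$ and $\varphi$ supported in $I$, with $\|\psi\|_{C^2}=O(\epsilon m^{10})$ and $\|\varphi\|_{C^2}=O(m^2/\epsilon^2)$, such that every admissible triple satisfies

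$$\psi(\tau)=\lambda-\tau,\qquad\varphi(\tau)=\mathbb I\{d=K\}.$$

For $\Delta\ge0$, put $\psi_\Delta=\psi+\Delta\varphi$ and define the link

$$F_\Delta(t)=\sigma\big(t+\psi_\Delta(t-1-b)+\psi_\Delta(t-1+b)\big).$$

Since $3m\epsilon<b$, the two copies of $\psi_\Delta$ have disjoint supports. Hence

$$F_\Delta(1+bz_i+\tau)=\sigma\big(1+bz_i+\lambda+\Delta\,\mathbb I\{d=K\}\big).\tag{5}$$

By (2) and (5), $Q$ factorizes exactly in each of the $m!$ orders with the single link $F_0$.

### 4.2 The Hard Instances

Let $\mathcal J$ be the family of $K$-element subsets of $[m-1]$, and let $M=|\mathcal J|$. This is a central binomial coefficient, so

$$\max\{20,\ 2^{m-1}/m\}\le M\le4^K .$$

For a small absolute constant $c_1\le c_0$, set

$$\epsilon=\frac{c_1\eta}{m^{10}\sqrt{N+1}},\qquad\Delta=\min\Big\{\frac{c_1\eta\epsilon^2}{m^2},\ \frac18\sqrt{\frac MT}\Big\}.\tag{6}$$

For $J\in\mathcal J$, the instance $\mathcal T_J$ is defined as follows.

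- The variables $Z_1,\dots,Z_{m+2}$ have link $\sigma$ and the single parent $X_1$. Each equals $1$ with probability $1/4$.
- The protected variables are ordered as $[m-1]\setminus J$, then $m$, then $J$, with each of the two sets in increasing order.
- The argument of the link of $W_i$ is $1+bz_i+\tau(h,d,r)$, computed from (1) in this order. The link is $F_0$ for $i<m$ and $F_\Delta$ for $i=m$.
- The reward equals $1$ with probability $\sigma\big(\frac12+\frac1{16}W_m+\frac12Z_{m+1}+\frac12Z_{m+2}\big)$.

For $S\in\mathcal J$, the action $a_S$ sets $Z_j=1$ for $j\in S\cup\{m,m+1,m+2\}$ and sets every other $Z_j$ to $0$. The action set consists of these $M$ actions, $do()$, and the atomic interventions on the $Z_j$.

As a reference, let $\mathcal T_0$ be any one of these instances with $F_\Delta$ replaced by $F_0$. Write $P_{J,a}$ and $P_{0,a}$ for the laws of one observation under the intervention $a$. Let $p_J(a)$ be the probability under $a$ that $Z_j=1$ for all $j\in J$.

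**Lemma 3 (Properties of the Instances).** The $\mathcal T_J$ are BGLMs with the properties listed in Theorem 1. Moreover:

1. For $a\in\mathcal A$, we have $\mathrm{KL}(P_{0,a}\|P_{J,a})\le p_J(a)\Delta^2/2$ and $\sum_Jp_J(a)\le4$.
2. For every intervention $a$, we have $\mathrm{KL}(P_{0,a}\|P_{J,a})=O(\epsilon^2m^4)$.
3. In $\mathcal T_J$, the reward of $a_J$ exceeds that of every other action by at least $\Delta/144$. It exceeds that of every atomic intervention, including those on $\mathbf W$, by at least $1/10$.

**Remark.** By part 3, adding the atomic interventions on $\mathbf W$ to $\mathcal A$ does not change the best action. The proof of Theorem 1 therefore applies in the original setting of FXC to any algorithm that plays these interventions at most $N$ times. In this sense, feedback from the other actions cannot replace the initialization phase.

## 5 BGLM CCB with Limited Experiments

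We now match Theorem 1. We write $p\lesssim q$ if $p\le Cq$, where $C$ is a fixed polynomial in $n$, $1/\kappa$, $L$, $1/\zeta$ and $\ln T$.

Let $\Theta$ be the set of all acyclic weights that satisfy Assumptions 1 and 2. Let $P_a^{\boldsymbol\theta}$ be the law of an observation under $a$, and put $P^*_a=P_a^{\boldsymbol\theta^*}$. Cover $[0,1]^{n\times n}$ by a grid of side $\zeta/(3n^3LT)$. Let $\Theta_0$ contain one point of $\Theta$ from each cell that meets $\Theta$. Put $\beta=2\ln(|\Theta_0|T)+1$, so that $\beta\lesssim1$.

**Algorithm 1: BGLM-OMLE**

1. **Input:** a set $\mathbf U\subseteq\mathbf X\setminus\{X_1\}$ of $k$ variables to leave unexplored, and an integer $1\le N_0\le T$.
2. **Initialization phase.** For each $X_j\in\mathbf X\setminus(\mathbf U\cup\{X_1\})$, perform $do(X_j=0)$ and $do(X_j=1)$, each $N_0$ times. Use experiments if $X_j\in\mathbf W$, and ordinary rounds otherwise.
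3. **Iterative phase.** In each remaining round $t$:
   - Let $\mathcal C_t$ be the set of $\boldsymbol\theta\in\Theta_0$ whose log-likelihood on all past samples is within $\beta$ of the maximum over $\Theta_0$.
   - Choose $(a_t,\boldsymbol\theta^t)\in\mathcal A\times\mathcal C_t$ to maximize $\mathbb E^{\boldsymbol\theta}[Y\mid a]$, and play $a_t$.

The algorithm never commits to a graph. We make no claim about its running time. The proofs for this section are in Appendix B.

Define the squared Hellinger distance

$$H_a^2(\boldsymbol\theta)=\sum_{\mathbf x}\Big(\sqrt{P_a^{\boldsymbol\theta}(\mathbf x)}-\sqrt{P_a^*(\mathbf x)}\Big)^2 .$$

**Lemma 4 (Confidence Sets).** Let $\boldsymbol\theta^\circ\in\Theta_0$ represent the cell of $\boldsymbol\theta^*$. With probability at least $1-1/T$, the following holds for all $t$. We have $\boldsymbol\theta^\circ\in\mathcal C_t$, and every $\boldsymbol\theta\in\mathcal C_t$ satisfies $\sum H_a^2(\boldsymbol\theta)\le2\beta$, where the sum runs over all earlier samples.

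The next lemma is the source of the factor $2^k$.

**Lemma 5 (Few Predecessor Sets).** Let $\omega=4\kappa^{-1}\sqrt{\beta/N_0}$. There is a nonrandom family $\mathcal F$ of at most $n(k2^k+1)$ pairs $(i,A)$ such that the following holds on the event of Lemma 4. For every $\boldsymbol\theta\in\bigcup_t\mathcal C_t$, there is an order of $X_2,\dots,X_{n+1}$ in which

1. the predecessor set $A_i$ of each $X_i$ satisfies $(i,A_i)\in\mathcal F$, and
2. every edge of $\boldsymbol\theta$ that points backward has weight at most $\omega$.

We factorize the true law in this order, even though it need not be a causal order for the true model. The log-likelihood ratio then becomes almost linear in a vector of dimension $\lesssim2^k$.

**Lemma 6 (Linearization).** Let $D=(n+1)|\mathcal F|$. There are nonrandom positive semidefinite $D\times D$ matrices $M_a$ and $M'_a$, with traces $\lesssim D$, such that the following holds. For each $\boldsymbol\theta\in\Theta$ that has an order as in Lemma 5, there is $\mathbf v\in\mathbb R^D$ with $\|\mathbf v\|^2\le n(n+1)$ such that, for all $a$,

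$$\mathbf v^\top M_a\mathbf v\lesssim H_a^2(\boldsymbol\theta)+\omega^4,\qquad \mathbf v^\top M'_a\mathbf v\lesssim H_a^2(\boldsymbol\theta)+\omega^2,\tag{7}$$

$$\mathrm{TV}(P^{\boldsymbol\theta}_a,P_a^*)\lesssim\sqrt{\mathbf v^\top M_a\mathbf v}+\mathbf v^\top M'_a\mathbf v.\tag{8}$$

**Theorem 2 (Regret Bound of BGLM-OMLE).** Under Assumptions 1 and 2, for all $m$, $N$ and $T$, Algorithm 1 with suitable inputs uses at most $N$ experiments, all of them atomic, and has

$$R(T)\ \lesssim\ \sqrt T+\min\Big\{\frac T{N+1},\ \sqrt{2^mT}\Big\}.$$

If a lower bound $g$ on the weight gap is known, then $R(T)\lesssim\sqrt T$ is attained with $\lesssim\min\{g^{-2},\sqrt T\}$ experiments.

The case $m=0$ gives, under Assumption 2, the $\tilde O(\sqrt T)$ regret without a weight gap that FXC ask for.

If the causal order is known, we can restrict $\Theta$ to it and skip the initialization phase. Then $|\mathcal F|=n$ and $\omega=0$, and the same proof gives $R(T)\lesssim\sqrt T$ with no experiments. So the hardness in Theorem 1 comes entirely from the unknown edge directions.

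**Corollary 2 (Tightness).** Fix $\kappa=\zeta=1/10$ and $L=2$, and let $m\ge7$ and $n=2m+3$.

1. For $N\le\sqrt T$, the minimax regret, in the worst case over links and action sets, is $\min\{T/(N+1),\sqrt{2^mT}\}$ up to a factor $\mathrm{poly}(n,\ln T)$.
2. Let $T\le2^m$ and $P\ge1$. An algorithm with regret at most $P\sqrt T$ on all instances of weight gap at least $g$ needs
$$N+1=\Omega\big(\min\{g^{-2},\sqrt T\}/(Pm^{22})\big).$$
For $P=\mathrm{poly}(n,\ln T)$, this matches Theorem 2.

## 6 Future Work

Our links are close to the logistic link but not equal to it. We do not know whether the exact logistic or noisy-OR link allows polynomial regret without experiments. The construction uses the agreement of all orders up to second order in $\epsilon$, so bounds on higher derivatives of the links may permit fewer experiments. The polynomial factors in Theorems 1 and 2 are far apart, and it is open whether an efficient algorithm with an offline oracle attains the trade-off.

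## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
- C. Deng and B. Aragam. Differentiable structure learning and causal discovery for general binary data. arXiv:2509.21658, 2025.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
- M. Q. Elahi, M. Kocaoglu and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.
- S. Feng and W. Chen. Combinatorial causal bandits. AAAI, 2023.
- S. Feng, N. Xiong and W. Chen. Combinatorial causal bandits without graph skeleton. arXiv:2301.13392, 2023.
- D. Janzing, X. Sun and B. Schölkopf. Distinguishing cause and effect via second order exponential models. arXiv:0910.5561, 2009.
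- M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. JMLR, 2004.
- F. Lattimore, T. Lattimore and M. Reid. Causal bandits: Learning good interventions via causal inference. NeurIPS, 2016.
- S. Lee and E. Bareinboim. Structural causal bandits with non-manipulable variables. AAAI, 2019.
- Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. STOC, 2023.
- Y. Lu, A. Meisami and A. Tewari. Causal bandits with unknown graph structure. NeurIPS, 2021.
- A. Malek, V. Aglietti and S. Chiappa. Additive causal bandits with unknown graph. ICML, 2023.
- M. Shahverdikondori, J. Etesami and N. Kiyavash. Graph learning is suboptimal in causal bandits. arXiv:2510.16811, 2025.
- B. Varici, K. Shanmugam, P. Sattigeri and A. Tajer. Causal bandits for linear structural equation models. arXiv:2208.12764, 2022.
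- Z. Yan and A. Tajer. Linear causal bandits: Unknown graph and soft interventions. arXiv:2411.02383, 2024.
- Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri and A. Tajer. Causal bandits with general causal models and interventions. arXiv:2403.00233, 2024.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

We have $|\Gamma_{h\pm1}|\le4m^2$. Hence $\ln\mathbb E e^{\epsilon\Gamma_{h\pm1}}$ is analytic and bounded by $1$ for complex $|\epsilon|\le1/(16m^2)$. Let $C_k(h)$ be the $k$-th cumulant of $\Gamma_h$. Cauchy's estimate gives

$$\lambda=\sum_{k=1}^4\epsilon^kP_k+O(\epsilon^5m^{10}),\qquad P_k=h\,\mathbb I\{k=1\}+\frac{C_k(h+1)-C_k(h-1)}{2\,k!}.$$

*The first two terms.* Up to terms that do not depend on $h$,

$$C_1(h)=h\mu d,\qquad C_2(h)=h^2r\nu+2h\nu\mu(r-1)d .$$

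The second formula uses $\mathrm{Cov}(\xi_j+\xi_l,\xi_j\xi_l)=\nu\mu(z_j+z_l)$. Therefore

$$P_1=y,\qquad P_2=\nu(ry-\mu d).$$

*Degrees.* We claim that for $k\le4$, $C_k$ is a polynomial in $(h,d,r)$ of total degree at most $k+1$. We also claim that its coefficients are $O(1)$ and that it is invariant under $(h,d)\mapsto(-h,-d)$.

Write the pair sum in $\Gamma_h$ as $\frac12\sum_{j\ne l}\xi_j\xi_l$, and expand $C_k$ by multilinearity. Each term is $2^{q-k}h^q$ times the joint cumulant of $q$ single signs and $k-q$ products of two signs. A joint cumulant vanishes when its arguments split into two independent groups. So a nonzero term has connected index sets and involves at most $k-q+1$ distinct indices.

Group the terms by their pattern, which records the equalities among the indices and the sign $z_j$ of each index. There are $O(1)$ patterns. The joint cumulant depends only on the pattern and is $O(1)$. A pattern with $e_+$ positive and $e_-$ negative indices occurs

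$$\Big(\frac{r+d}2\Big)_{e_+}\Big(\frac{r-d}2\Big)_{e_-}$$

times, where $(\cdot)_e$ is the falling factorial. The total degree is thus at most $q+(k-q+1)=k+1$. Reversing all signs in a pattern multiplies its cumulant by $(-1)^q$ and replaces $d$ by $-d$ in its count. This proves the claim.

*Conclusion.* The central difference in $h$ lowers the total degree by at least one and reverses the parity. So $P_k$ has total degree at most $k$, and each of its monomials has degree $1$ or $3$ in $(h,d)$.

Let $P_k^{(1)}$ be the part of degree $1$ in $(h,d)$, and define $\tau=\sum_{k\le4}\epsilon^kP_k^{(1)}$. Then $\tau=\alpha_rh+\gamma_rd$ with the stated estimates, and (3) holds. The parts of degree $3$ in $P_3$ and $P_4$ have degree at most $0$ and $1$ in $r$, respectively. Writing them as $u$ and $v+rw$ gives (4). ∎

### A.2 Proof of Lemma 2

*Separation.* Since $h\in\mathbb Z+\frac12$ and $|\mu d|<\frac14$, we have $\frac14\le|y|\le2m+\frac14$. Distinct pairs $(h,d)$ give values of $y$ that differ by at least $\mu$. By (3), if $c_0$ is small, then

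$$|\tau-\epsilon y|=O(\epsilon^2m^2)\le\epsilon\mu/4 .\tag{9}$$

So triples with different $(h,d)$ have values of $\tau$ at least $\epsilon\mu/2$ apart. For equal $(h,d)$ and different $r$, (3) gives a distance of at least $\epsilon^2\nu/4-O(\epsilon^3m^3)$. In both cases the distance is at least $\epsilon^2/8$.

*The function $\varphi$.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. For each pair $(h,d)$ that occurs, put

$$\chi_{h,d}(t)=\chi\Big(\frac{t-\epsilon y}{\epsilon\mu}\Big).$$

At each point at most one of these functions is nonzero. Their first and second derivatives are $O(m/\epsilon)$ and $O(m^2/\epsilon^2)$. By (9), $\chi_{h,d}(\tau(h,d,r))=1$. Thus $\varphi=\sum_h\chi_{h,K}$ has the required properties.

*Coarse correction.* Define the affine function

$$\hat r_{h,d}(t)=\frac{t-\epsilon y+\epsilon^2\nu\mu d}{\epsilon^2\nu y}.$$

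By (3), $\hat r_{h,d}(\tau(h,d,r))=r+O(\epsilon m^3)$. Let

$$\psi_1(t)=\sum_{h,d}\chi_{h,d}(t)\Big[\epsilon^3u+\epsilon^4\big(v+\hat r_{h,d}(t)\,w\big)\Big].$$

On the support of $\chi_{h,d}$ we have $\hat r_{h,d}=O(1/\epsilon)$. There the bracket is an affine function of size $O(\epsilon^3m^3)$ and slope $O(\epsilon^2m^3)$. The product rule gives $\|\psi_1\|_{C^2}=O(\epsilon m^5)$. By (4), the remaining error is

$$e(h,d,r):=\lambda-\tau-\psi_1(\tau)=O(\epsilon^5m^{10}).$$

*Fine correction.* Let

$$\psi_2(t)=\sum_{h,d,r}e(h,d,r)\,\chi\Big(\frac{8(t-\tau(h,d,r))}{\epsilon^2}\Big).$$

By the separation, at most one summand is nonzero at each point. Hence $\psi_2(\tau)=e$ at every admissible triple, and $\|\psi_2\|_{C^2}=O(\epsilon m^{10})$.

Take $\psi=\psi_1+\psi_2$. All supports and all values of $\tau$ lie within $(2m+1)\epsilon$ of $0$. ∎

### A.3 Proof of Lemma 3

*Links.* By Lemma 2 and (6), $\|\psi\|_{C^2}+\Delta\|\varphi\|_{C^2}=O(c_1\eta)$, which is at most $\eta$ for small $c_1$. So $F_0$ and $F_\Delta$ are $\eta$-logistic. They do not depend on $J$.

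*Weights.* Write $1+bz_i+\alpha_rh+\gamma_rd$ in terms of the $0/1$ variables. The weights into $W_i$ are:

- $2\alpha_r$ from $W_j$ and from $Z_j$, for $j\in A$;
- $2\alpha_r+2\gamma_r$ from $Z_j$, for $j\in B$;
- $2\alpha_r+2b$ from $Z_i$;
- $1-b+\tau$ from $X_1$, with $\tau$ evaluated at the all-zero configuration.

The first two kinds lie in $[\epsilon,3\epsilon]$. The last lies in $[1-2b,1]$, because $|\tau|<b$. The weight from $X_1$ to $Z_j$ is $\sigma^{-1}(1/4)\approx0.45$. Thus all edge weights lie in $[\epsilon,1]$.

*Essential graph.* In every instance, $\mathbf W$ is a clique, and each $W_i$ has the same parents outside $\mathbf W$. The parents of $Y$ are fixed. So all instances have the same skeleton and the same unshielded colliders.

*Randomness.* All arguments of $\sigma$ lie in $[0,2]$, so all conditional probabilities lie in $[0.1,0.9]$. This is Assumption 2.

Now flip one variable other than $X_1$ in a configuration. Its own factor in the joint probability changes by a ratio of at most $9$. It has at most one outgoing edge of weight above $3\epsilon$, and that child contributes another ratio of at most $9$. The other children together contribute $e^{O(\epsilon m)}\le2$. So, given all other variables, each value has probability at least $1/163$. By averaging, the same holds given any subset of the other variables. This implies Assumption 3 of FXC.

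*Part 1.* An action in $\mathcal A$ does not touch $\mathbf W$. In $\mathcal T_0$, the law of $\mathbf W$ given the inputs is therefore $Q$. Factorize $Q$ in the order of $\mathcal T_J$. By (2) and (5), all factors agree with those of $\mathcal T_J$, except possibly the factor of $W_m$.

For $W_m$ we have $B=J$ and $r=K$. So $d=K$ holds exactly when $Z_j=1$ for all $j\in J$. In that case half the log-odds is shifted by $\Delta$. The divergence of this shift is at most $\Delta^2/2$, because $(\ln\cosh)''\le1$. The chain rule gives the first claim.

Next, $p_J(a_S)=\mathbb I\{S=J\}$. For a null or atomic action, $p_J(a)\le4^{1-K}$. Since $M\le4^K$, the second claim follows.

*Part 2.* The factors of the $Z_j$ and of $Y$ are the same in both models. In both, half the log-odds of $W_i$ is $bz_i+O(\epsilon m)$. Under any intervention, the likelihood ratio is therefore $1+O(\epsilon m^2)$ at every configuration. The KL divergence is at most the $\chi^2$ divergence, which is $O(\epsilon^2m^4)$.

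*Part 3.* We use $\frac13\le\sigma'\le\frac12$ on $[\frac12,\frac{25}{16}]$. By the symmetry of $Q$, all actions $a_S$ have the same reward in $\mathcal T_0$. For $S\ne J$, this is also their reward in $\mathcal T_J$.

Under $a_J$, passing from $\mathcal T_0$ to $\mathcal T_J$ leaves the law of the variables $W_j$, $j\in[m-1]\setminus J$, unchanged. It raises the conditional probability of $W_m=1$ by at least $\Delta/3$. So the reward rises by at least $\frac\Delta3\cdot\frac1{16}\cdot\frac13=\frac\Delta{144}$.

The reward of $a_J$ is at least $\sigma(3/2)$. A null or atomic intervention leaves one of $Z_{m+1},Z_{m+2}$ untouched. Its reward is therefore at most

$$\tfrac14\sigma(\tfrac{25}{16})+\tfrac34\sigma(\tfrac{17}{16})\ \le\ \sigma(\tfrac32)+\tfrac1{128}-\tfrac7{64}\ <\ \sigma(\tfrac32)-\tfrac1{10}.\qquad∎$$

### A.4 Proof of Theorem 1

Fix an algorithm. Give it the links of the family, and run it on $\mathcal T_0$. By part 1 of Lemma 3, some $J\in\mathcal J$ satisfies

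$$\mathbb E_0\sum_{t=1}^Tp_J(a_t)\le 4T/M .$$

Let $T_J$ be the number of rounds in which $a_J$ is played. Since $p_J(a_J)=1$, we have $\mathbb E_0T_J\le4T/M\le T/4$.

Let $\mathbb P_0$ and $\mathbb P_J$ be the laws of the whole interaction, including the experiments. By the chain rule, parts 1 and 2 of Lemma 3, and (6),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_J)\le\frac{2T\Delta^2}M+O(N\epsilon^2m^4)\le\frac1{32}+O(c_1^2)\le\frac18 .$$

Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_J)\le1/4$, so $\mathbb E_JT_J\le T/2$. By part 3 of Lemma 3, the regret on $\mathcal T_J$ is at least $T\Delta/288$. Substituting (6) and $M\ge2^{m-1}/m$ completes the proof. ∎

### A.5 Proof of Corollary 1

For each $m\ge7$, apply the construction with $N=0$ and with $\eta/m$ in place of $\eta$. Write $b_m$ and $\epsilon_m$ for its parameters. For $T\le2^m$, the first term in the definition of $\Delta$ is the smaller one, so the links do not depend on $T$.

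The $m$-th perturbations are supported within $3m\epsilon_m$ of the points $1\pm b_m$. The $m$-th instances evaluate the links of $\mathbf W$ only in these windows. Since $b_m-b_{m+1}\ge1/(4m(m+1))$, the windows for different $m$ are disjoint.

The $m$-th perturbations have $C^2$ norm at most $\eta/m$. Their sums over $m$ therefore converge in $C^2$, to functions of norm at most $\eta$. The two resulting links agree with the $m$-th pair $F_0,F_\Delta$ on the $m$-th windows. Theorem 1 now gives the claim. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 4

Let $\ell_s(\boldsymbol\theta)$ be the log-likelihood ratio of $\boldsymbol\theta$ to $\boldsymbol\theta^*$ on the $s$-th sample. Let $H_s^2(\boldsymbol\theta)$ be the squared Hellinger distance under the intervention of that sample. Given the past,

$$\mathbb E\,e^{\ell_s/2}=1-H_s^2/2\le e^{-H_s^2/2}.$$

So $\exp\big(\frac12\sum_s(\ell_s+H_s^2)\big)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$,

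$$\sum_s\big(\ell_s(\boldsymbol\theta)+H_s^2(\boldsymbol\theta)\big)\le\beta-1\tag{10}$$

at all times and for all $\boldsymbol\theta\in\Theta_0$.

The log of each factor of the likelihood is $(L/\zeta)$-Lipschitz in the argument of its link. The choice of grid therefore gives $|\ell_s(\boldsymbol\theta^\circ)|\le1/(3nT)$. There are at most $3nT$ samples, so $\sum_s\ell_s(\boldsymbol\theta^\circ)\ge-1$. With (10), this shows $\boldsymbol\theta^\circ\in\mathcal C_t$.

Every $\boldsymbol\theta\in\mathcal C_t$ then has $\sum_s\ell_s(\boldsymbol\theta)\ge-1-\beta$, and (10) gives $\sum_sH_s^2(\boldsymbol\theta)\le2\beta$. ∎

### B.2 Proof of Lemma 5

For $j\ne i$, define the total effect

$$\mathrm{TE}_{ji}(\boldsymbol\theta)=\mathbb E^{\boldsymbol\theta}[X_i\mid do(X_j=1)]-\mathbb E^{\boldsymbol\theta}[X_i\mid do(X_j=0)].$$

Lemma 1 of FXC states that $\mathrm{TE}_{ji}\ge\kappa\theta_{ji}$ if $X_j$ is a parent of $X_i$, and that $\mathrm{TE}_{ji}=0$ if $X_j$ is not an ancestor of $X_i$. Its proof couples the two interventions through common uniform thresholds, and it uses only $f_i'\ge\kappa$ on $[0,\|\boldsymbol\theta_i\|_1]$.

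Call $j$ *explored* if the initialization phase intervenes on $X_j$. Put $\rho=2\sqrt{\beta/N_0}$. Since $\mathrm{TV}\le H$, Lemma 4 gives

$$|\mathrm{TE}_{ji}(\boldsymbol\theta)-\mathrm{TE}_{ji}(\boldsymbol\theta^*)|\le\rho$$

for every explored $j$ and every $\boldsymbol\theta\in\bigcup_t\mathcal C_t$.

Write $j\prec i$ if $j$ is explored and $\mathrm{TE}_{ji}(\boldsymbol\theta^*)>\rho$. This relation is nonrandom, and it has two properties.

- If $j\prec i$, then $j$ is an ancestor of $i$ under both $\boldsymbol\theta^*$ and $\boldsymbol\theta$.
- If $j$ is explored and $j\not\prec i$, then $\theta_{ji}\le2\rho/\kappa=\omega$.

*The order.* List $\mathbf U$ as $u_1,\dots,u_k$, following a topological order of $\boldsymbol\theta$. For every other index $j\ge2$, let $c(j)$ be the least $l$ for which there is a chain $j\prec\dots\prec u_l$. Put $c(j)=k+1$ if there is no such chain. Use the order

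$$c^{-1}(1),\ u_1,\ c^{-1}(2),\ u_2,\ \dots,\ u_k,\ c^{-1}(k+1),$$

where each class is listed according to one fixed topological order of $\boldsymbol\theta^*$.

*Backward edges.* If $j\prec u_l$, then $c(j)\le l$. If $j\prec i$ and $X_i\notin\mathbf U$, then $c(j)\le c(i)$, and $j$ is a true ancestor of $i$. In both cases $j$ comes first.

An edge of $\boldsymbol\theta$ inside $\mathbf U$ points forward by construction. Consider an edge of $\boldsymbol\theta$ from $u_l$ to a variable $j$ outside $\mathbf U$. If $c(j)\le k$, then $j$ is an ancestor of $u_{c(j)}$ under $\boldsymbol\theta$, so $l<c(j)$. The same inequality is trivial if $c(j)=k+1$. So this edge points forward too.

Hence every backward edge $j\to i$ has $j$ explored and $j\not\prec i$. Its weight is at most $\omega$.

*Counting.* Suppose $i=u_l$ or $c(i)=l\le k$. Then $A_i$ is determined by $i$, $u_l$ and the unordered set $\{u_1,\dots,u_{l-1}\}$. If $c(i)=k+1$, then $A_i$ is determined by $i$ alone. So at most $n(k2^k+1)$ pairs can occur. ∎

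### B.3 Proof of Lemma 6

Fix an intervention $a$. Sums over $i$ run over the variables that $a$ leaves free, and $\mathbb E$ denotes expectation under $P_a^*$.

*Features.* Let $I_i$ be the smallest closed interval that contains all arguments $\boldsymbol\theta_i\cdot\mathbf x$ with $\boldsymbol\theta\in\Theta$. On $I_i$ we have $f_i\in[\zeta,1-\zeta]$, and the bounds of Assumption 1 hold in its interior. For $(i,A)\in\mathcal F$, let

$$\pi_{i,A}=P_a^*(X_i=1\mid\mathbf x_A),$$

and let $t_{i,A}$ be the point of $I_i$ at which $f_i$ is closest to $\pi_{i,A}$. These quantities depend on $a$, $\mathbf x$ and $\boldsymbol\theta^*$, but not on $\boldsymbol\theta$.

Given $\boldsymbol\theta$ and its order, put $e_i=\boldsymbol\theta_i\cdot\mathbf x-t_{i,A_i}$. Projection onto the interval $f_i(I_i)$ is a contraction, so

$$\kappa|e_i|\le|f_i(\boldsymbol\theta_i\cdot\mathbf x)-\pi_{i,A_i}|.\tag{11}$$

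*Moments of $e_i$.* Obtain $\bar{\boldsymbol\theta}$ from $\boldsymbol\theta$ by deleting the backward edges. Each argument stays in $I_i$ and moves by at most $n\omega$. So $|\ln(P_a^{\boldsymbol\theta}/P_a^{\bar{\boldsymbol\theta}})|\le n^2L\omega/\zeta$ at every configuration. All conditional log-odds of the two laws then differ by at most twice this amount.

The order is topological for $\bar{\boldsymbol\theta}$, so $P_a^{\bar{\boldsymbol\theta}}(X_i=1\mid\mathbf x_{A_i})=f_i(\bar{\boldsymbol\theta}_i\cdot\mathbf x)$. It follows that

$$\big|f_i(\boldsymbol\theta_i\cdot\mathbf x)-P_a^{\boldsymbol\theta}(X_i=1\mid\mathbf x_{A_i})\big|\lesssim\omega.\tag{12}$$

Let $\delta_i=P_a^{\boldsymbol\theta}(X_i=1\mid\mathbf x_{A_i})-\pi_{i,A_i}$. We claim that $\mathbb E\delta_i^2\le4H_a^2(\boldsymbol\theta)$.

To see this, fix $\mathbf x_{A_i}$, and let $p$ and $q$ be its probabilities under $P_a^*$ and $P_a^{\boldsymbol\theta}$. Let $\mathbf g,\mathbf g'\in\mathbb R^2$ be the square roots of the two conditional laws of $X_i$. These are unit vectors, and $|\delta_i|\le\|\mathbf g-\mathbf g'\|$. Moreover,

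$$\sqrt p\,\|\mathbf g-\mathbf g'\|\le\|\sqrt p\,\mathbf g-\sqrt q\,\mathbf g'\|+|\sqrt p-\sqrt q|\le2\|\sqrt p\,\mathbf g-\sqrt q\,\mathbf g'\|.$$

Square and sum over $\mathbf x_{A_i}$. Marginalization does not increase the Hellinger distance, which proves the claim.

By (11) and (12), $|e_i|\lesssim|\delta_i|+\omega$. Since $|\delta_i|\le1$, we obtain

$$\mathbb Ee_i^2\lesssim H_a^2(\boldsymbol\theta)+\omega^2,\qquad\mathbb Ee_i^4\lesssim H_a^2(\boldsymbol\theta)+\omega^4.\tag{13}$$

*The likelihood ratio.* Let $\phi_i(t)=x_i\ln f_i(t)+(1-x_i)\ln(1-f_i(t))$. This function and its first two derivatives are $\lesssim1$ in absolute value inside $I_i$. The chain rule for $P_a^*$ holds in any order, so

$$\ell:=\ln\frac{P_a^{\boldsymbol\theta}(\mathbf x)}{P_a^*(\mathbf x)}=\sum_i\Big[\phi_i(\boldsymbol\theta_i\cdot\mathbf x)-\ln P_a^*(x_i\mid\mathbf x_{A_i})\Big].$$

Define its linearization

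$$\tilde\ell=\sum_i\Big[\phi_i(t_{i,A_i})+\phi_i'(t_{i,A_i})\,e_i-\ln P_a^*(x_i\mid\mathbf x_{A_i})\Big].$$

By Taylor's theorem,

$$|\ell-\tilde\ell|\lesssim\sum_ie_i^2 .\tag{14}$$

Let $\mathbf v$ have one block of length $n+1$ for each pair in $\mathcal F$. For each $2\le i\le n+1$, the block of $(i,A_i)$ is $(\boldsymbol\theta_i,1)$. All other blocks are zero. Then $\mathbf v$ does not depend on $a$, and $\|\mathbf v\|^2\le n(n+1)$.

The quantity $\tilde\ell$ is a linear form in $\mathbf v$ whose coefficients do not depend on $\boldsymbol\theta$. Also,

$$\sum_ie_i^2=\sum_i\ \sum_{A:(i,A)\in\mathcal F}\big\langle\mathbf v_{i,A},\,(x_1,\dots,x_n,-t_{i,A})\big\rangle^2 .$$

Thus $\mathbb E\tilde\ell^2=\mathbf v^\top M_a\mathbf v$ and $\mathbb E\sum_ie_i^2=\mathbf v^\top M_a'\mathbf v$, for positive semidefinite matrices that do not depend on $\boldsymbol\theta$. Every configuration consistent with $a$ has probability at least $\zeta^n$. So all coefficients are $\lesssim1$ in absolute value, and both traces are $\lesssim D$.

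*Conclusion.* We have $|\ell|\le n\ln(1/\zeta)$ and $|\ell|\le(2+|\ell|)\,|e^{\ell/2}-1|$. Hence

$$\mathbb E\ell^2\lesssim\mathbb E(e^{\ell/2}-1)^2=H_a^2(\boldsymbol\theta).$$

Together with (13) and (14), this gives (7). Finally, $\mathrm{TV}=\mathbb E(1-e^\ell)_+\le\mathbb E|\ell|$, and (14) gives (8). ∎

### B.4 Proof of Theorem 2

We first record a matrix form of the elliptical potential bound. Let $M_1,\dots,M_T$ be positive semidefinite $D\times D$ matrices with traces at most $\Lambda D$. Suppose that $B\ge1$, $\|\mathbf v_t\|^2\le B$ and $\sum_{s<t}\mathbf v_t^\top M_s\mathbf v_t\le B$ for all $t$. Then

$$\sum_t\min\{1,\mathbf v_t^\top M_t\mathbf v_t\}\le4BD\ln(1+T\Lambda).\tag{15}$$

Indeed, let $V_t=\mathrm{Id}+\sum_{s<t}M_s$ and $w_t=\operatorname{tr}(V_t^{-1}M_t)$. Then $\mathbf v_t^\top M_t\mathbf v_t\le w_t\,\mathbf v_t^\top V_t\mathbf v_t\le2Bw_t$. Also,

$$\min\{1,w_t\}\le2\ln(1+w_t)\le2\ln\frac{\det V_{t+1}}{\det V_t}.$$

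The sum telescopes, and $\det V_{T+1}\le(1+T\Lambda)^D$. This proves (15).

*Regret for given inputs.* The initialization phase costs at most $2nN_0$, even if the horizon ends during it. The failure event of Lemma 4 contributes at most $1$ to the expected regret.

On the event of Lemma 4, we have $\boldsymbol\theta^\circ\in\mathcal C_t$, and the rewards under $\boldsymbol\theta^\circ$ are within $1/T$ of the true ones. By optimism, the regret in an iterative round $t$ is at most

$$1/T+\mathrm{TV}(P^{\boldsymbol\theta^t}_{a_t},P^*_{a_t}).$$

Let $\mathbf v_t$ be the vector that Lemma 6 assigns to $\boldsymbol\theta^t$. By (7) and Lemma 4,

$$\sum_{s<t}\mathbf v_t^\top M_{a_s}\mathbf v_t\lesssim1+T\omega^4,\qquad\sum_{s<t}\mathbf v_t^\top M'_{a_s}\mathbf v_t\lesssim1+T\omega^2 .$$

Apply (15) to both sequences. Using (8), $\mathrm{TV}\le1$ and the Cauchy–Schwarz inequality, we get

$$\sum_t\mathrm{TV}(P^{\boldsymbol\theta^t}_{a_t},P^*_{a_t})\lesssim\sqrt{TD(1+T\omega^4)}+D(1+T\omega^2).$$

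Since $D\lesssim2^k$, it follows that for $2^k\le T$,

$$R(T)\lesssim N_0+\sqrt{2^kT}+2^kT\omega^2,\qquad\text{where }\omega^2\lesssim1/N_0 .\tag{16}$$

*The bound $\sqrt{2^mT}$.* This is trivial if $2^m>T$. Otherwise take $\mathbf U=\mathbf W$ and $N_0=\lceil\sqrt{2^mT}\rceil$. No experiment is used, and (16) gives $R(T)\lesssim\sqrt{2^mT}$. This also settles the case $m=0$.

*The bound $\sqrt T+T/(N+1)$.* If $N<2m$, this is trivial because $T\lesssim T/(N+1)$. Otherwise take $\mathbf U=\emptyset$ and

$$N_0=\min\{\lfloor N/(2m)\rfloor,\ \lceil\sqrt T\rceil\}.$$

The algorithm uses $2mN_0\le N$ experiments, and (16) gives the bound. The agent selects whichever of the two choices has the smaller bound.

*Known weight gap.* Restrict $\Theta$ to weights with gap at least $g$, and take $\mathbf U=\emptyset$ and

$$N_0=\min\{\lceil17\beta/(\kappa g)^2\rceil,\ \lceil\sqrt T\rceil\}.$$

If the first term attains the minimum, then $\omega<g$. The orders of Lemma 5 then have no backward edges, so Lemma 6 and (16) hold with $\omega=0$. Otherwise $T\omega^2\lesssim\sqrt T$. In both cases $R(T)\lesssim\sqrt T$, and the number of experiments is $2mN_0\lesssim\min\{g^{-2},\sqrt T\}$. ∎

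### B.5 Proof of Corollary 2

For $N\le\sqrt T$, we have $\sqrt T\le2\min\{T/(N+1),\sqrt{2^mT}\}$. Part 1 therefore follows from Theorem 1 with $\eta=1/2$ and from Theorem 2.

For part 2, apply Theorem 1 with $\eta=1/2$. If its bound on the weight gap is below $g$, then $N+1=\Omega(m^{-20}g^{-2})$. Otherwise the algorithm's guarantee covers the hard instances. Since $T\le2^m$, the first term of Theorem 1 is the smaller one. Thus $P\sqrt T=\Omega\big(T/(m^{22}(N+1))\big)$, which gives $N+1=\Omega\big(\sqrt T/(Pm^{22})\big)$. ∎
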